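# A Short Proof that Transformers Implement Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning lets a fixed Transformer train a model on its own prompt. The main theorem of Hataya & Imaizumi (2024) states that $L+1$ layers can simulate $L$ steps of minibatch stochastic gradient descent (SGD), with an error linear in $L$. We give a short, self-contained proof from one identity for an attention layer and the mean value inequality. It makes no use of two of the original hypotheses: the existence of small minimizers and the restriction on the approximation accuracy. Two clauses of the printed statement, the choice of distance and the norm bound for small minibatches, are false. We give counterexamples and prove corrected forms.

## 1. Introduction

One explanation of in-context learning is that the layers of a Transformer execute an optimizer. This was shown for linear regression (Akyürek et al., 2022; von Oswald et al., 2023), for SGD with looped Transformers (Giannou et al., 2023), and for gradient descent on general convex losses (Bai et al., 2023). Hataya & Imaizumi (2024, Theorem 4) extended the last result to minibatch SGD by masking the tokens outside the current minibatch. They give an outline of the proof. The closest complete argument that we know is the full-batch one of Bai et al.

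This paper proves the SGD theorem directly. The attention heads are those of Bai et al. with the mask of Hataya & Imaizumi, up to scaling. The simplification is in the error analysis, which becomes a single inequality and needs neither co-coercivity nor a minimizer. Its ingredients are classical: a gradient step is bounded through its Jacobian (see Polyak, 1987), and two runs of SGD are compared on the same minibatches (Hardt et al., 2016). The whole proof is in Section 4. The appendix deals only with defects and an ambiguity in the printed statement.

## 2. Preliminary

### Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\sigma$ for the ReLU. Given positive constants $B_x,B_y,B_w$, put

$$\mathbb B=\{\boldsymbol w\in\mathbb R^d:\|\boldsymbol w\|\le B_w\},\qquad R=\max(B_xB_w,B_y,1).$$

This is the value of $R$ in the proof outline of Hataya & Imaizumi; their theorem misprints it.

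### 2.1. Transformer

A layer acts on tokens $\boldsymbol h_1,\dots,\boldsymbol h_{N+1}\in\mathbb R^D$ by a self-attention block with $M$ heads,

$$\boldsymbol h_i\mapsto \boldsymbol h_i+\frac1{N+1}\sum_{m=1}^M\sum_{j=1}^{N+1}\sigma(\langle \boldsymbol Q_m\boldsymbol h_i,\boldsymbol K_m\boldsymbol h_j\rangle)\,\boldsymbol V_m\boldsymbol h_j,\tag{1}$$

followed by a feed-forward block $\boldsymbol h_i\mapsto\boldsymbol h_i+\boldsymbol W_2\sigma(\boldsymbol W_1\boldsymbol h_i)$. The norm of the layer is

$$\max_m\{\|\boldsymbol Q_m\|,\|\boldsymbol K_m\|\}+\sum_m\|\boldsymbol V_m\|+\|\boldsymbol W_1\|+\|\boldsymbol W_2\|.$$

A Transformer is a composition of layers, and $\|\boldsymbol\theta\|_{\rm TF}$ is the largest of their norms. It is *attention-only* if every $\boldsymbol W_1$ and $\boldsymbol W_2$ is zero.

### 2.2. In-context Learning

The prompt contains examples $(\boldsymbol x_n,y_n)\in\mathbb R^d\times\mathbb R$ for $n\le N$, and a test point $\boldsymbol x_{N+1}=\boldsymbol x_*$. Let $\boldsymbol H(\boldsymbol w)$ be the matrix with columns

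$$\boldsymbol h_n=[\boldsymbol x_n,\ y_n,\ 1,\ t_n,\ u,\ \boldsymbol b_n,\ \boldsymbol w,\ \boldsymbol 0,\ \boldsymbol p_n],\qquad n=1,\dots,N+1,$$

where $y_{N+1}=0$ and $\boldsymbol b_{N+1}=\boldsymbol 0$. We call $\boldsymbol w\in\mathbb R^d$ the *stored weight*. The input is $\boldsymbol H(\boldsymbol 0)$, and the prediction $\hat y$ is read from the label slot of the last output token.

As in the original theorem, the input supplies bits $\boldsymbol b_n\in\{0,1\}^L$. They define minibatches $\mathcal B_l=\{n:b_{n,l}=1\}$, each of size $K$. We never use the training indicator $t_n$, the random number $u$ or the positional encoding $\boldsymbol p_n$.

### 2.3. In-context Gradient Descent

**Definition 1** (Approximability by sum of ReLUs; Bai et al., 2023). A function on $\mathbb R^2$ is *$(\epsilon,R,M,C)$-approximable* if it is uniformly within $\epsilon$, on $[-R,R]^2$, of some

$$g(s,y)=\sum_{m=1}^Mc_m\,\sigma(\alpha_ms+\beta_my+\gamma_m),\qquad \sum_m|c_m|\le C,\quad |\alpha_m|+|\beta_m|+|\gamma_m|\le1.\tag{2}$$

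The full-batch argument of Bai et al. has four parts:

1. An attention layer performs an inexact gradient step.
2. Co-coercivity of the gradient shows that the exact step is nonexpansive.
3. An induction adds up the errors.
4. A second induction locates the iterates relative to a minimizer $\boldsymbol w^\star$, using $\|\boldsymbol w^\star\|\le B_w/2$ and a small $\epsilon$.

The SGD theorem inherits the hypotheses of part 4, although the minimizer now changes with the minibatch. It also comes with a standing bound on the weights, which makes that part unnecessary. We keep parts 1 and 3, replace part 2 by a one-line bound on a Jacobian, and remove part 4. No result of either paper is used below.

## 3. In-context *Stochastic* Gradient Descent

For a loss $\ell:\mathbb R^2\to\mathbb R$, define

$$\hat L_l(\boldsymbol w)=\frac1K\sum_{j\in\mathcal B_l}\ell(\boldsymbol w^\top\boldsymbol x_j,y_j),\qquad T_l(\boldsymbol w)=\boldsymbol w-\frac\eta K\sum_{j\in\mathcal B_l}\partial_1\ell(\boldsymbol w^\top\boldsymbol x_j,y_j)\,\boldsymbol x_j.\tag{3}$$

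SGD is the sequence $\boldsymbol w_{\rm SGD}^{(0)}=\boldsymbol 0$, $\boldsymbol w_{\rm SGD}^{(l)}=T_l(\boldsymbol w_{\rm SGD}^{(l-1)})$.

**Assumption 1.** For all $n\le N+1$ and $l\le L$, we have $\|\boldsymbol x_n\|\le B_x$, $|y_n|\le B_y$ and $\boldsymbol w^{(l)}_{\rm SGD}\in\mathbb B$. On $\mathbb B$, each $\hat L_l$ is twice differentiable with $\lambda_{\max}(\nabla^2\hat L_l)\le2/\eta$.

**Theorem 1** (Implementation of In-context SGD). *Fix $\eta,\epsilon>0$ and integers $L\ge1$ and $1\le K\le N$. Let $\ell$ be convex in its first argument, with $\partial_1\ell$ being $(\epsilon,R,M,C)$-approximable. There is an attention-only Transformer, with $L$ layers of $M$ heads and a final layer of two heads, such that*

$$\|\boldsymbol\theta\|_{\rm TF}\le2+R+\frac{N+1}{K}\,\eta C\tag{4}$$

*and the following holds for every input satisfying Assumption 1. For $l\le L$, layer $l$ outputs a matrix $\boldsymbol H(\hat{\boldsymbol w}^{(l)})$. As long as the weights stored before step $l$ lie in $\mathbb B$,*

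$$\|\hat{\boldsymbol w}^{(l)}-\boldsymbol w^{(l)}_{\rm SGD}\|\le\epsilon l\eta B_x.\tag{5}$$

*Under the same condition for $l=L$,*

$$|\hat y-\boldsymbol x_*^\top\boldsymbol w^{(L)}_{\rm SGD}|\le\epsilon L\eta B_x^2.\tag{6}$$

This is Theorem 4 of Hataya & Imaizumi without the minimizer hypothesis and without $\epsilon\le B_w/2L$. Three points of comparison need care.

**Distance.** The printed bounds use a distance $\Delta$ between distributions, called the Kolmogorov distance, and are false in that form. We use the Euclidean distance, as the original paper does at the end of its proof for Adam. Our bounds hold for each realization of the minibatches. If the hypotheses hold almost surely, they therefore also bound every Wasserstein distance between the two laws.

**Norm.** The printed bound is $2+R+2\eta C$. It follows from (4) when $K\ge(N+1)/2$. It also follows for every $K$ if the minibatch sum is divided by $N$, as in Equation (33) of the original paper, since this replaces $\eta$ by $\eta K/N$. For SGD as defined in (3), no bound independent of $N$ is possible.

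**Bounded weights.** The original paper supposes that the weights are bounded by $B_w$ at every step. Its outline applies this to the stored weight, in order to make the mask vanish. Theorem 1 follows that reading, and the original construction can fail without it. By induction on (5), the condition on stored weights is automatic if $\|\boldsymbol w^{(l)}_{\rm SGD}\|\le B_w-\epsilon l\eta B_x$ for all $l<L$.

**Proposition 1** (Limits of the Printed Statement). *There are examples satisfying Assumption 1, the minimizer hypothesis and $\epsilon\le B_w/2L$, in which, respectively:*

*(a) no Transformer achieves (5) in the Kolmogorov or total variation distance;*

*(b) achieving (5) at $l=1$ forces $\|\boldsymbol\theta\|_{\rm TF}\to\infty$ as $N\to\infty$, with $R,\eta,C$ fixed and $u,\boldsymbol p_1,\boldsymbol p_2$ bounded;*

*(c) the masked construction leaves $\mathbb B$ at step 1 and violates (5) at step 2.*

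One may prefer to read the standing bound as a condition on exact SGD alone. The Transformer can then enforce it for the stored weights, at a cost.

**Theorem 2** (Enforcing the Bound on Stored Weights). *In the setting of Theorem 1, under Assumption 1 alone:*

*(a) For any $\epsilon'>\epsilon$, adding feed-forward blocks to the same $L+1$ layers gives (5) and (6) with $\epsilon'$ in place of $\epsilon$. We do not bound the norms of these blocks.*

*(b) An attention-only Transformer with $2L+1$ layers and at most $\max(M,2)$ heads gives (5) and (6) as written, with $\hat{\boldsymbol w}^{(l)}$ read after layer $2l$. Its norm is at most the larger of $1+1/B_w$ and the right side of (4).*

## 4. Proof

**Proof of Theorem 1.** Let $g$ in (2) approximate $\partial_1\ell$.

**Step 1: one layer.** On $\boldsymbol H(\boldsymbol w)$, let head $m$ of layer $l$ compute

$$\boldsymbol Q_m\boldsymbol h_i=[\alpha_m\boldsymbol w,\ \beta_m,\ \gamma_m,\ \sqrt R,\ \boldsymbol 0],\qquad \boldsymbol K_m\boldsymbol h_j=[\boldsymbol x_j,\ y_j,\ 1,\ \sqrt R\,(b_{j,l}-1),\ \boldsymbol 0].$$

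Let $\boldsymbol V_m\boldsymbol h_j$ be $-\frac{N+1}K\eta c_m\boldsymbol x_j$ in the weight slot and zero elsewhere. These maps are linear, since each token has an entry 1. The score is

$$\langle\boldsymbol Q_m\boldsymbol h_i,\boldsymbol K_m\boldsymbol h_j\rangle=\alpha_m\boldsymbol w^\top\boldsymbol x_j+\beta_my_j+\gamma_m-R(1-b_{j,l}).$$

It does not depend on $i$, so the output has the form $\boldsymbol H(\hat T_l(\boldsymbol w))$. For $\boldsymbol w\in\mathbb B$, the first three terms sum to at most $R$, so the ReLU removes every $j\notin\mathcal B_l$. Thus

$$\hat T_l(\boldsymbol w)=\boldsymbol w-\frac\eta K\sum_{j\in\mathcal B_l}g(\boldsymbol w^\top\boldsymbol x_j,y_j)\,\boldsymbol x_j,$$

which is within $\epsilon\eta B_x$ of $T_l(\boldsymbol w)$.

**Step 2: the error.** The Jacobian of $T_l$ is the symmetric matrix $\boldsymbol I-\eta\nabla^2\hat L_l$. By convexity and Assumption 1, its eigenvalues lie in $[-1,1]$ on $\mathbb B$. The mean value inequality and Step 1 give

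$$\|\hat T_l(\boldsymbol v)-T_l(\boldsymbol w)\|\le\|\boldsymbol v-\boldsymbol w\|+\epsilon\eta B_x\qquad(\boldsymbol v,\boldsymbol w\in\mathbb B).\tag{7}$$

Both sequences start at $\boldsymbol 0$, so $l$ applications of (7) prove (5).

**Step 3: prediction and norm.** In the last layer take $\boldsymbol Q_\pm\boldsymbol h_i=[\pm\boldsymbol x_i,\boldsymbol 0]$ and $\boldsymbol K_\pm\boldsymbol h_j=[\boldsymbol w,\boldsymbol 0]$, and let $\boldsymbol V_\pm\boldsymbol h_j$ be $\pm1$ in the label slot. Since $\sigma(s)-\sigma(-s)=s$, we get $\hat y=\boldsymbol x_*^\top\hat{\boldsymbol w}^{(L)}$. Hence (5) implies (6).

The last layer has norm $3\le2+R$. In the other layers, $\|\boldsymbol Q_m\|,\|\boldsymbol K_m\|\le\sqrt{1+2R}\le1+R$ and $\sum_m\|\boldsymbol V_m\|\le(N+1)\eta C/K$. This proves (4). $\square$

**Remark 1.** If $M=1$ and $\hat{\boldsymbol w}^{(L)}\in\mathbb B$, the last layer can also have a single head. The query $[\boldsymbol x_i,\sqrt R,\boldsymbol 0]$, key $[\boldsymbol w,\sqrt R,\boldsymbol 0]$ and value 1 produce $\boldsymbol x_*^\top\boldsymbol w+R$. One feed-forward unit then subtracts $\sqrt R\,\sigma(\sqrt R)$. This layer has norm $1+3\sqrt R\le4+R$, so (4) increases by at most 2.

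## 5. Conclusion and Discussion

The in-context SGD theorem, with its two necessary corrections, reduces to inequality (7). No property of the sampling scheme is needed, and neither is a minimizer.

One case is not settled here. If only the exact iterates are assumed bounded, with no margin, we do not obtain depth $L+1$, the exact error constant and the norm bound (4) simultaneously. Theorem 2(a) keeps the depth, and Theorem 2(b) keeps the constant and an explicit norm bound. By Proposition 1(c), the original construction does not settle this case either. The separate results of Hataya & Imaizumi on random number generation and Adam are outside our scope.

## References

Akyürek, E., Schuurmans, D., Andreas, J., Ma, T., and Zhou, D. What learning algorithm is in-context learning? Investigations with linear models. arXiv:2211.15661, 2022.

Bai, Y., Chen, F., Wang, H., Xiong, C., and Mei, S. Transformers as statisticians: Provable in-context learning with in-context algorithm selection. *NeurIPS*, 2023. arXiv:2306.04637.

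Björck, Å. and Bowie, C. An iterative algorithm for computing the best estimate of an orthogonal matrix. *SIAM Journal on Numerical Analysis*, 8(2), 1971.

Giannou, A., Rajput, S., Sohn, J., Lee, K., Lee, J. D., and Papailiopoulos, D. Looped Transformers as programmable computers. *ICML*, 2023. arXiv:2301.13196.

Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016. arXiv:1509.01240.

Hataya, R. and Imaizumi, M. Transformers as stochastic optimizers. *1st Workshop on In-Context Learning at ICML*, 2024.

Leshno, M., Lin, V. Y., Pinkus, A., and Schocken, S. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6(6), 1993.

Polyak, B. T. *Introduction to Optimization*. Optimization Software, 1987.

von Oswald, J., Niklasson, E., Randazzo, E., Sacramento, J., Mordvintsev, A., Zhmoginov, A., and Vladymyrov, M. Transformers learn in-context by gradient descent. *ICML*, 2023. arXiv:2212.07677.

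## Appendix

*Proof of Proposition 1.* Throughout, take $d=B_w=B_x=1$, $L=2$, $\epsilon=1/4$, $x_n=1$ for $n\le N$, and $x_*=0$. In each example, every minibatch loss has second derivative 1 on $\mathbb B$ and a minimizer in $[-\frac12,\frac12]$.

**(a)** Let $N=K=\eta=B_y=1$ and $\ell(s,y)=\frac12(s-\frac12\sin y)^2$. On $[-1,1]^2$, $\partial_1\ell$ is within $\epsilon$ of $s-y/2$, which has the form (2). Both SGD iterates equal $\frac12\sin y_1$.

For any Transformer and any fixed $u$, the output $\hat w^{(1)}$ is a piecewise polynomial in $y_1$ with finitely many pieces. It therefore equals $\frac12\sin y_1$ at only finitely many points of $[-1,1]$. For any fixed law of $u$, Fubini's theorem gives a $y_1$ at which the two differ almost surely. Since $w^{(1)}_{\rm SGD}$ is a constant, the total variation distance is 1 and the Kolmogorov distance is at least $1/2$. The claimed bound is $1/4$.

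**(b)** Let $K=\eta=B_y=1$ and $\ell(s,y)=\frac12(s-y)^2$. Then (2) is exact with $R=1$, $M=2$ and $C=4$. Take $\mathcal B_1=\mathcal B_2=\{1\}$, and compare the two inputs with $y_1=\pm\frac12$ and all other labels zero. Their SGD iterates are $\pm\frac12$. By (5), the two outputs of layer 1 at token 2 must differ by at least $1/2$.

Put $\Lambda=\|\boldsymbol\theta\|_{\rm TF}$, and let $A$ bound $\|\boldsymbol h_1\|$ and $\|\boldsymbol h_2\|$. In (1) with $i=2$, only the terms with $j=1$ change. For either input, their total contribution has norm at most $A^3\Lambda^3/(N+1)$. The feed-forward block is $(1+\Lambda^2)$-Lipschitz, so

$$\frac12\le\frac{2A^3\Lambda^3(1+\Lambda^2)}{N+1}.$$

Hence $\Lambda\to\infty$ as $N\to\infty$.

**(c)** Let $N=K=1$, $\eta=B_y=2$ and

$$\ell(s,y)=\tfrac12\left(s-\tfrac12\right)^2+\tfrac a3\,\sigma(s-1)^3,\qquad a>8.$$

The SGD sequence is $0,1,0$. Let $g$ be a piecewise linear interpolant of $\partial_1\ell-\frac18$ on $[-2,2]$, with error at most $\frac18$ and with $0$ and $\frac54$ among its nodes. Then $g$ has the form (2) for some $M,C$ and is within $\epsilon$ of $\partial_1\ell$.

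Since $x_*=0$, each layer in Step 1 acts as $w\mapsto w-2g(w)$. This gives $\hat w^{(1)}=\frac54$ and $\hat w^{(2)}=-a/8$. The error at step 2 exceeds the bound 1 in (5). $\square$

*Proof of Theorem 2.* Put $\delta=\epsilon\eta B_x$. We follow each $\hat T_l$ by a map $P$ that returns the stored weight to $\mathbb B$, so that (7) applies at the next step. The prediction layer is unchanged, and it suffices to prove (5).

**(a)** We use the feed-forward block for a projection, an idea from Bai et al. (2023). Every continuous map from a compact subset of $\mathbb R^d$ to $\mathbb R^d$ is a uniform limit of ReLU networks with one hidden layer and biases (Leshno et al., 1993). The entry 1 of each token supplies the biases.

Let $\Pi$ be the Euclidean projection onto $\mathbb B$, and let $\tau=\min\{B_w,(\epsilon'-\epsilon)\eta B_x\}$. Approximate $(1-\frac{\tau}{2B_w})\Pi(\boldsymbol v)-\boldsymbol v$ within $\tau/2$ on $\{\|\boldsymbol v\|\le3B_w+\delta\}$. With the skip connection, the block computes a map $P$ that satisfies $P(\boldsymbol v)\in\mathbb B$ and $\|P(\boldsymbol v)-\Pi(\boldsymbol v)\|\le\tau$ on this set. Consequently,

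$$\|P(\boldsymbol v)-\boldsymbol w\|\le\|\boldsymbol v-\boldsymbol w\|+\tau\qquad(\boldsymbol w\in\mathbb B).$$

If $\hat{\boldsymbol w}^{(l-1)}\in\mathbb B$, then (7) and Assumption 1 give $\|\hat T_l(\hat{\boldsymbol w}^{(l-1)})\|\le3B_w+\delta$. By induction, $\hat{\boldsymbol w}^{(l)}\in\mathbb B$ and its error is at most $l(\delta+\tau)\le\epsilon'l\eta B_x$.

**(b)** On $\boldsymbol H(\boldsymbol v)$, use two heads $k=1,2$ with query $[\boldsymbol v/B_w,-\sqrt k,\boldsymbol 0]$, key $[\boldsymbol v/B_w,\sqrt k,\boldsymbol 0]$ and value $(-1)^k\boldsymbol v/2$ in the weight slot. This layer has norm $1+\max(1/B_w,\sqrt2)$. With $r=\|\boldsymbol v\|/B_w$, it computes

$$P(\boldsymbol v)=(1-\psi)\boldsymbol v,\qquad\psi=\tfrac12\{\sigma(r^2-1)-\sigma(r^2-2)\}.$$

This is a truncated Newton–Schulz normalization step (see Björck & Bowie, 1971). It fixes every point of $\mathbb B$.

For $1\le r\le\sqrt2$ we have $r\psi=(r-1)\,r(r+1)/2$, and for $\sqrt2\le r\le2$ we have $r\psi=r/2$. In both ranges $r-1\le r\psi\le2(r-1)$. The new relative radius $\rho=r(1-\psi)$ therefore lies in $[2-r,1]$, and $P(\boldsymbol v)\in\mathbb B$. With $\boldsymbol e=\boldsymbol v/\|\boldsymbol v\|$ and $\boldsymbol w\in\mathbb B$,

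$$\|\boldsymbol v-\boldsymbol w\|^2-\|P(\boldsymbol v)-\boldsymbol w\|^2=B_w^2\,(r-\rho)\left(r+\rho-\frac{2\boldsymbol e^\top\boldsymbol w}{B_w}\right)\ge0.$$

So on $2\mathbb B$, the map $P$ takes values in $\mathbb B$ and increases the distance to no point of $\mathbb B$.

Insert this layer after each step with $l\delta<B_w$. Inductively, (7) puts $\hat T_l(\hat{\boldsymbol w}^{(l-1)})$ within $l\delta$ of $\boldsymbol w^{(l)}_{\rm SGD}$, hence in $2\mathbb B$. Applying $P$ gives $\hat{\boldsymbol w}^{(l)}\in\mathbb B$ and (5).

At the first step with $l\delta\ge B_w$, if there is one, erase the stored weight instead. One head with score 1 and value $-\boldsymbol v$ does this with norm 2. Use identity layers from there until the prediction layer. The error at each remaining step is $\|\boldsymbol w^{(l)}_{\rm SGD}\|\le B_w\le l\delta$. $\square$
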